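# Ranking Regret with Few Awake Experts: The Price of Efficient Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sleeping experts problem, an adversary offers a few of $N$ actions at each round, and the forecaster competes with the best ranking of all actions. The minimax regret is of order $\sqrt{TN\ln N}$, but polynomial-time methods are known to approach it only when two actions are awake. We determine what efficient methods can achieve with any fixed number $K$ of awake actions. For every $1\le\ell\le N$, we obtain regret $\tilde O\big(\sqrt{TN(N/\ell)^{K/2-1}}\big)$ on arbitrary sequences, in time $\mathrm{poly}(T)N^{O(\ell)}$. For three awake actions, this lowers the polynomial-time regret from $\tilde O(N\sqrt T)$ to $\tilde O(N^{3/4}\sqrt T)$. Under the planted $K$-XOR hypothesis, the exponent of $N$ is optimal along the whole trade-off. The method extends to online local learning of any arity and, with a weaker dependence on $T$, to bandit feedback.

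## 1 Introduction

In many sequential decision problems the menu changes from one round to the next. A race involves a handful of runners from a large field, and a query matches a handful of advertisements from a large inventory. Such problems are modelled by *sleeping experts* (Freund et al., 1997). Since no action is always available, Kleinberg, Niculescu-Mizil and Sharma (2010) proposed to compare the forecaster with the best *ranking*, which plays its highest-ranked awake action at each round. There are $N!$ rankings, so the main difficulty is computational.

### 1.1 Earlier works on ranking regret

Kleinberg et al. (2010) showed that exponential weights over all rankings has regret $O(\sqrt{TN\ln N})$, and that this is optimal. They asked for efficient algorithms when both the awake sets and the losses are adversarial. Efficient algorithms exist when availability is stochastic (Kanade, McMahan and Bryan, 2009; Neu and Valko, 2014). With adversarial awake sets of unbounded size, the problem is as hard as learning DNF formulas (Kanade and Steinke, 2014).

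This leaves awake sets of bounded size $K$. The case $K=2$ is the online gambling problem of Abernethy (2010). Hazan, Kale and Shalev-Shwartz (2012) solved it by matrix prediction, with regret $O(\sqrt{TN\ln^3N})$. Christiano (2014a) extended this success to general pairwise problems, under the name *online local learning*, and asked how general the phenomenon is (Christiano, 2014b).

Less is known for $K\ge3$. Learning each awake set separately gives regret $O(N^{K/2}\sqrt T)$. One can instead view an awake set as an entry of an $N^{\lceil K/2\rceil}\times N^{\lfloor K/2\rfloor}$ matrix and apply matrix prediction. This gives $\tilde O(N^{\lceil K/2\rceil/2}\sqrt T)$, the best polynomial-time bound we know of. Emamjomeh-Zadeh et al. (2021) obtain smaller additive terms, but allow the loss of the best ranking to be multiplied by an approximation factor.

### 1.2 Motivation

For $K=3$, matrix prediction needs about $N^2$ rounds before its regret is nontrivial, whereas about $N$ rounds suffice with unlimited computation. A related offline problem has its threshold in between. A random 3-XOR formula can be refuted efficiently once it has about $N^{3/2}$ clauses (Coja-Oghlan, Goerdt and Lanka, 2007; Allen, O'Donnell and Witmer, 2015). More running time lowers this threshold (Raghavendra, Rao and Schramm, 2017), even if only the signs of the clauses are random (Guruswami, Kothari and Manohar, 2022; Hsieh, Kothari and Mohanty, 2023). These results rely on random signs and on seeing the whole instance. A sequential forecaster has neither.

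We make two contributions. First, we construct a forecaster which attains the offline threshold on every sequence, with a $\sqrt T$ dependence on the horizon. The polynomial-time bound is new for odd $K$, and the trade-off with running time is new for all $K\ge3$. Second, we show that any polynomial improvement would break planted $K$-XOR. This lower bound is conditional.

Our proof borrows three devices from the refutation literature: grouping clauses by frequent sub-tuples, squaring within groups, and lifting to Kikuchi matrices (Wein, El Alaoui and Moore, 2019). We use the lift in the bosonic form of Hastings (2020). The matrix potential is that of Tropp (2011), used for online learning by Foster, Rakhlin and Sridharan (2018).

The new step is the control of the variance. We evaluate it only at the comparator, where it is a sum of the same squares that we are trying to bound, taken over smaller groups. Monitoring all these smaller groups gives a closed system of inequalities.

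Section 2 sets up the problem and the forecaster, and Section 3 states the regret bounds. Section 4 constructs the main subroutine. Section 5 gives the lower bound, and Section 6 contains the remaining proofs.

## 2 Notation

Fix $K\ge2$, $N\ge2$ and a known horizon $T$, and write $[n]=\{1,\dots,n\}$. The symbol $C_K$ denotes constants depending only on $K$, and $\tilde O$ also hides powers of $\ln(NT)$.

We work with a general game with $m$ actions. At round $t$, the forecaster sees a *context* $e_t\in[N]^K$, chooses a distribution $p_t$ on $[m]$, and observes a loss vector $c_t\in[0,1]^m$. A *policy* $\pi$ maps each context $e$ to a distribution $(\pi_a(e))_{a\in[m]}$. The regret against $\pi$ is
$$\mathrm{Reg}_T(\pi)=\sum_{t=1}^T\langle p_t-\pi(e_t),c_t\rangle .$$

For sleeping experts, $e_t$ lists the awake actions, with repetitions if there are fewer than $K$. The forecaster picks one of the $m=K$ positions. A ranking is a bijection $\sigma:[N]\to\{0,\dots,N-1\}$, and its policy $\pi^\sigma$ picks the first position $a$ minimizing $\sigma(e_a)$. The *ranking regret* is $\max_\sigma\mathrm{Reg}_T(\pi^\sigma)$.

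For $x=(x^1,\dots,x^K)\in\mathcal X=(\{\pm1\}^N)^K$, put $x(e)=\prod_i x^i_{e_i}$. The complexity of a function $f:[N]^K\to\mathbb R$ is
$$\|f\|_*=\min\Big\{\sum_{x\in\mathcal X}|\beta_x| : f(e)=\sum_{x\in\mathcal X}\beta_x\,x(e)\text{ for all }e\Big\}.$$
This norm satisfies $\|ff'\|_*\le\|f\|_*\|f'\|_*$. A product $\prod_if_i(e_i)$ with all $|f_i|\le1$ has norm at most $1$, because each $f_i$ is an average of sign vectors.

An integer $\ell\in[N]$ sets the computational budget. We write
$$\rho=\frac{\ell}{N},\qquad \Lambda=\ell\ln(2N)+\ln(mT),\qquad H=\Lambda\rho^{-K/2}.$$
Thus $H=\tilde O\big(N(N/\ell)^{K/2-1}\big)$ for fixed $m$.

A *monitor* is a sequential procedure which at round $t$ receives $e_t$, outputs a real number $w_t$, and then receives $g_t\in[-1,1]$. We think of $w_t$ as a bet on $g_t$. The monitor of Section 4 never loses more than $2$, and it wins a large amount whenever $(g_t)$ is correlated with some sequence $(x(e_t))$. The forecaster plays so that its monitors cannot win in total, as in defensive forecasting (Vovk, Takemura and Shafer, 2005).

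**Algorithm 1: The forecaster**

1. **Initialization:** start one copy of Algorithm 2 for each $a\in[m]$.
2. **For** $t=1,\dots,T$:
   - Pass $e_t$ to all copies and collect their bets $w_{t,a}$.
   - Play $p_{t,a}\propto\max(w_{t,a},0)$, or the uniform distribution if no bet is positive.
   - Observe $c_t$ and put $r_{t,a}=\langle p_t,c_t\rangle-c_{t,a}$.
   - Pass to copy $a$ the value $g_{t,a}=r_{t,a}$ if $w_{t,a}\ge0$, and $g_{t,a}=1$ otherwise.

## 3 Regret bounds with few awake experts

**Theorem 1.** *Algorithm 1 runs in time $m\,T^{O(K)}N^{O(K\ell)}$. For every sequence of contexts and losses, and every policy $\pi$,*
$$\mathrm{Reg}_T(\pi)\le C_K\sqrt{TH}\,\sum_{a=1}^m\|\pi_a\|_* .$$

The distributions $p_t$ are computed deterministically, so the bound holds against adaptive adversaries. Rankings have polylogarithmic complexity, which gives our main result.

**Corollary 1.** *If at most $K$ actions are awake at each round, the ranking regret of Algorithm 1 is at most*
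$$C_K(\ln N)^{K-1}\sqrt{TH}=\tilde O\Big(\sqrt{TN(N/\ell)^{K/2-1}}\Big).$$
*In particular, regret $\tilde O(N^{K/4}\sqrt T)$ is attainable in polynomial time.*

*Proof.* Write the ranks with $b=\lceil\log_2N\rceil$ bits. Then $\mathbf 1\{\sigma(e_a)<\sigma(e_j)\}$ is a sum of $b$ indicators. The $h$-th says that the first $h-1$ bits agree, and that the $h$-th bits are $0$ and $1$ respectively.

The indicator that two prefixes $z,z'$ agree equals $\mathbb E[\chi(z)\chi(z')]$, where $\chi$ assigns independent uniform signs to prefixes. So each of the $b$ terms has norm at most $1$. Since
$$\pi^\sigma_a(e)=\prod_{j<a}\mathbf 1\{\sigma(e_a)<\sigma(e_j)\}\prod_{j>a}\big(1-\mathbf 1\{\sigma(e_j)<\sigma(e_a)\}\big),$$
we get $\|\pi_a^\sigma\|_*\le(b+1)^{K-1}$. ∎

At $\ell=N$, the bound is the minimax rate up to logarithms. In general the regret is $o(T)$ once $T$ is much larger than $\bar H=H(\ln N)^{2K-2}$. A standard blocking argument preserves this threshold when only the loss of the chosen action is observed.

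**Corollary 2.** *With bandit feedback and an oblivious adversary, expected ranking regret $C_K\bar H^{1/3}T^{2/3}$ is attainable in the same running time.*

*Proof.* Let $n=\lceil\bar H^{1/3}T^{2/3}\rceil$. The claim is trivial if $n>T$. Otherwise form $n$ consecutive epochs of length $b=\lfloor T/n\rfloor$, which leaves fewer than $n$ rounds over.

In each epoch, choose one round $t$ uniformly at random and play a uniform position $a$ in that round. At the end of the epoch, update Algorithm 1, run with horizon $n$, using the context $e_t$ and the loss vector $(c_{t,k}\mathbf 1\{k=a\})_k$. In all other rounds, play as Algorithm 1 would on the current context, without updating it.

Given the previous epochs, the expected loss of Algorithm 1 on its update is $1/(Kb)$ times the total loss of its recommendations over the epoch. The same holds for any fixed ranking. By Corollary 1, the expected regret is at most $2n+C_Kb\sqrt{n\bar H}$. ∎

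We do not claim that the exponent $2/3$ is optimal.

In online local learning of arity $K$, the forecaster assigns labels from $[q]$ to the $K$ items in $e_t$, and competes with the best fixed labelling of all $N$ items. Here $m=q^K$, and each $\pi_a$ is a product of indicators. Theorem 1 therefore gives the following.

**Corollary 3.** *Online local learning of arity $K$ with $q$ labels admits regret $C_Kq^K\sqrt{TH}$ in time $q^KT^{O(K)}N^{O(K\ell)}$.*

## 4 Implementation

We now construct the monitor. If $T\le H$, it always outputs $0$. Otherwise put $\lambda=T/H>1$ and, for $j\in[K]$,
$$\kappa_j=\max\{1,\rho^{\,j-K/2}\},\qquad \tau_j=\lceil\lambda\kappa_j\rceil\le2\lambda\kappa_j,\qquad \eta=\frac1{4^{K+1}\lambda}.$$
Since $\lambda\kappa_1=T\rho/\Lambda\le T$, every $\tau_j$ is at most $T$.

**Blocks.** Two rounds *agree on* $J\subseteq[K]$ if their contexts coincide in all coordinates of $J$. A nonempty set $J$ is *heavy* at round $t$ if $|J|=1$, or if at least $\tau_{|J|}$ earlier rounds agree with $t$ on $J$. The *type* of $t$ is a heavy set of largest cardinality, with ties broken by a fixed rule.

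Split the rounds of type $J$ according to their values on $J$. Cut each class, in order of arrival, into *blocks* of $\tau_{|J|}$ rounds, the last of which may be incomplete.

**Groups.** A *recipe* is a list $\alpha=(J_1,n_1,\dots,J_h,n_h)$ with $\emptyset\ne J_1\subsetneq\dots\subsetneq J_h\subseteq[K]$ and $1\le n_i\le\tau_{|J_i|}$. Its *groups* are obtained as follows.

1. Take the blocks of type $J_1$ and keep the first $n_1$ rounds of each.
2. For $i=2,\dots,h$, split each current group according to the values on $J_i$, and keep the first $n_i$ rounds of each part.

Write $J(\alpha)=J_h$. All rounds in a group agree on $J(\alpha)$. Let $G_t^\alpha$ be the set of earlier rounds in the group of $t$, with $G_t^\alpha=\emptyset$ if $t$ is in no group. This set is determined by $e_1,\dots,e_t$. The set $\mathcal R$ of all recipes has at most $K(2^KT)^K$ elements.

**Matrices.** Let $\mathcal P_n$ be the space of homogeneous polynomials of degree $n$ in $z_1,\dots,z_N$. Give it the inner product for which the monomials $z^\nu/\sqrt{\nu_1!\cdots\nu_N!}$ are orthonormal. The derivative $\partial_k:\mathcal P_\ell\to\mathcal P_{\ell-1}$ is then adjoint to multiplication by $z_k$.

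Given $\alpha$, split $[K]\setminus J(\alpha)$ into two sets $L_1,L_2$ whose sizes differ by at most one. Define
$$U=\mathcal P_\ell^{\otimes L_1}\otimes\mathcal P_{\ell-1}^{\otimes L_2},\qquad V=\mathcal P_{\ell-1}^{\otimes L_1}\otimes\mathcal P_\ell^{\otimes L_2},$$
$$P_e=\bigotimes_{i\in L_1}\partial_{e_i}\otimes\bigotimes_{i\in L_2}z_{e_i}\;:\;U\to V.$$
Empty tensor products are $\mathbb R$ and its identity map. Set
$$M_t=\sum_{s\in G^\alpha_t}g_sP_{e_s},\qquad Z_t=M_t\otimes P_{e_t}^{\top},\qquad B_t^\alpha=\begin{pmatrix}0&Z_t^\top\\ Z_t&0\end{pmatrix}.$$
The symmetric matrix $B_t^\alpha$ acts on $(U\otimes V)\oplus(V\otimes U)$, whose dimension is $d_\alpha\le2N^{2K\ell}$. It is known before $g_t$ is revealed.

**Algorithm 2: The monitor**

1. **Initialization:** $S_0^\alpha=0$ for all $\alpha\in\mathcal R$.
2. **For** $t=1,\dots,T$:
   - Receive $e_t$, form the matrices $B_t^\alpha$, and define
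   $$F_t(g)=\frac1{|\mathcal R|}\sum_{\alpha\in\mathcal R}\frac1{d_\alpha}\operatorname{tr}\exp\Big(S_{t-1}^\alpha+\eta gB_t^\alpha-\frac{\eta^2}2(B_t^\alpha)^2\Big).$$
   - Output a number $w_t$ within $1/T$ of $\frac12\big(F_t(1)-F_t(-1)\big)$.
   - Receive $g_t$ and set $S_t^\alpha=S_{t-1}^\alpha+\eta g_tB_t^\alpha-\frac{\eta^2}2(B_t^\alpha)^2$.

We have $\|B_t^\alpha\|\le T\ell^K$, so truncated Taylor series give the required accuracy in time polynomial in $T$, $\ell^K$ and $d_\alpha$. The total running time is $T^{O(K)}N^{O(K\ell)}$.

**Theorem 2.** *For every sequence $(e_t,g_t)_{t\le T}$, the wealth $\Phi=2+\sum_tw_tg_t$ of the monitor is nonnegative. If $\Phi\le e^\Lambda$, then*
$$\max_{x\in\mathcal X}\Big|\sum_{t=1}^Tg_t\,x(e_t)\Big|\le C_K\sqrt{TH}.$$

This also has an offline consequence. Consider a $K$-XOR formula with $T$ arbitrary tuples $e_t$ and independent uniform signs $g_t$. Then $\mathbb E\Phi=2$, so Markov's inequality gives $\Phi\le e^\Lambda$ with probability at least $1-1/N$. Once $T\ge C_KH/\varepsilon^2$, that inequality certifies that no assignment satisfies more than a fraction $\frac12+\varepsilon$ of the clauses. For odd $K$, the corresponding bound of Hsieh et al. (2023) has $\varepsilon^{-4}$ in place of $\varepsilon^{-2}$.

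## 5 A computational lower bound

In *planted $K$-XOR* with $n$ variables and bias $\varepsilon$, one receives $T$ samples $(i_1,\dots,i_K,y)$ whose index sets are independent uniform $K$-subsets of $[n]$.

- Under the null law, the labels $y$ are independent uniform signs.
- Under the planted law, $y=\zeta\,s_{i_1}\cdots s_{i_K}$. Here $s\in\{\pm1\}^n$ is a uniform secret common to all samples, and the signs $\zeta$ are independent with mean $\varepsilon$.

For $0\le\delta<1$, put $\theta=1+(1-\delta)(K/2-1)$.

**Hypothesis.** *For $\varepsilon=1/2$ and every $\gamma>0$, no randomized algorithm running in time $n^{O(n^\delta)}$ distinguishes the two laws from $T\le n^{\theta-\gamma}$ samples with advantage bounded away from zero.*

This is the usual sparse parity-with-noise assumption, which goes back to Feige (2002) and Alekhnovich (2003). The exponent $\theta$ matches the sum-of-squares lower bounds of Kothari et al. (2017). Our reduction is in the style of Daniely, Linial and Shalev-Shwartz (2013) and Awasthi et al. (2015).

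**Theorem 3.** *Let $c=2^{-K-2}$, $N=2Kn$ and $\varepsilon^2T\ge16/c^3$. Suppose a forecaster has expected ranking regret at most $c\,\varepsilon T$ on every sequence with $K$ awake actions per round. Then one run of the forecaster distinguishes the two laws with advantage at least $c/2$. The same holds for online local learning of arity $K$ with two labels.*

**Corollary 4.** *Under the Hypothesis, for every $\gamma>0$, no forecaster running in time $\mathrm{poly}(T)N^{O(N^\delta)}$ has ranking regret $\tilde O(N^{\theta/2-\gamma}\sqrt T)$.*

*Proof.* We may assume $\gamma<1$. At $T=\lfloor n^{\theta-\gamma}\rfloor$, such a regret is $\tilde O(n^{-\gamma/2}T)=o(T)$, and Theorem 3 applies. ∎

Corollary 1 with $\ell=\lceil N^\delta\rceil$ gives regret $\tilde O(N^{\theta/2}\sqrt T)$, so the two exponents match. Theorem 3 applies to bandit forecasters as well. Under the Hypothesis, the exponent of the threshold $\bar H$ in Corollary 2 is therefore also optimal.

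## 6 Proofs

Theorem 2 is trivial when $T\le H$, so we assume $T>H$. We prove it through four lemmas, then deduce Theorem 1, and end with Theorem 3.

**Lemma 1.** *Let $J\subseteq[K]$ have cardinality $j\ge1$.*

1. *There are at most $2H/\kappa_j$ blocks of type $J$.*
2. *If $J'\supsetneq J$, any set of rounds of type $J$ that agree on $J'$ has at most $\tau_{|J'|}$ elements.*

*Proof.* There are at most $T/\tau_j\le H/\kappa_j$ complete blocks. There is at most one incomplete block for each value on $J$ taken by a round of type $J$. If $j\ge2$, each such value occurs at least $\tau_j$ times in the whole sequence, so there are at most $T/\tau_j$ of them. If $j=1$, there are at most $N\le\Lambda/\rho=H/\kappa_1$.

For the second claim, consider the last round of the set. Its type is $J$, so $J'$ is not heavy at that round. Hence fewer than $\tau_{|J'|}$ earlier rounds agree with it on $J'$. ∎

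**Lemma 2.** *We have $\Phi\ge0$. If $\Phi\le e^\Lambda$, then for every recipe $\alpha$ and every unit vector $\xi$,*
$$\sum_tg_t\langle\xi,B_t^\alpha\xi\rangle\le\frac{C_K\Lambda}\eta+\frac\eta2\sum_t\|B_t^\alpha\xi\|^2. \tag{1}$$

*Proof.* Lieb's theorem (1973) states that, for symmetric $S$, the map $A\mapsto\operatorname{tr}\exp(S+\ln A)$ is concave on positive definite matrices. For symmetric $S$ and $B$, it gives
$$\frac12\sum_\pm\operatorname{tr}\exp\Big(S\pm\eta B-\frac{\eta^2}2B^2\Big)\le\operatorname{tr}\exp\Big(S-\frac{\eta^2}2B^2+\ln\cosh(\eta B)\Big)\le\operatorname{tr}\exp S.$$
The last step uses $\ln\cosh z\le z^2/2$ and the monotonicity of $\operatorname{tr}\exp$.

Put $W_t=|\mathcal R|^{-1}\sum_\alpha d_\alpha^{-1}\operatorname{tr}\exp S_t^\alpha$. Then $W_0=1$, $W_t=F_t(g_t)$, and $\frac12(F_t(1)+F_t(-1))\le W_{t-1}$. Since $F_t$ is convex and $|g_t|\le1$,
$$W_t\le\frac{1+g_t}2F_t(1)+\frac{1-g_t}2F_t(-1)\le W_{t-1}+w_tg_t+\frac1T .$$
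Hence $0<W_T\le\Phi$. If $\Phi\le e^\Lambda$, then
$$\langle\xi,S_T^\alpha\xi\rangle\le\ln\operatorname{tr}\exp S_T^\alpha\le\Lambda+\ln(|\mathcal R|d_\alpha)\le C_K\Lambda .$$
Expanding $S_T^\alpha$ and dividing by $\eta$ gives (1). ∎

From now on, fix $x\in\mathcal X$. For a set $G$ of rounds and $I\subseteq[K]$, split $G$ into classes $G'$ according to the values on $I$, and put
$$q_I(G)=\sum_{G'}\Big(\sum_{s\in G'}g_s\,x(e_s)\Big)^2 .$$
Define
$$Q_\alpha=\sum_{G\text{ group of }\alpha}q_\emptyset(G),\qquad D=\max_{\alpha\in\mathcal R}\frac{Q_\alpha}{T\kappa_{|J(\alpha)|}} .$$
We will show that $D\le C_K$. In the next two lemmas $\alpha$ is fixed, $J=J(\alpha)$, $j=|J|$ and $r=K-j$. We drop the superscript $\alpha$.

**Lemma 3.** *There is a unit vector $\xi$, depending only on $x$ and $\alpha$, such that for all $t$,*
$$\langle\xi,B_t\xi\rangle=\rho^r\sum_{s\in G_t}g_s\,x(e_s)\,x(e_t), \tag{2}$$
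$$\|B_t\xi\|^2\le2^{K-1}\rho^r\sum_{b=1}^2\ \sum_{I\subseteq L_b}\rho^{|L_b|-|I|}\,q_I(G_t). \tag{3}$$

*Proof.* For $y\in\{\pm1\}^N$, let $\psi_n(y)=(\sum_ky_kz_k)^n/\sqrt{n!\,N^n}$. By the multinomial theorem, this is a unit vector of $\mathcal P_n$. Differentiation gives $\partial_k\psi_n(y)=\sqrt{n/N}\,y_k\psi_{n-1}(y)$ for $n\ge1$, and $\partial_k\psi_0(y)=0$.

Put $\rho'=(\ell-1)/N\le\rho$. Using $\partial_kz_{k'}=\mathbf 1\{k=k'\}+z_{k'}\partial_k$, we obtain
$$\partial_k\psi_\ell(y)=\sqrt\rho\,y_k\psi_{\ell-1}(y),\qquad\langle z_k\psi_{\ell-1}(y),z_{k'}\psi_{\ell-1}(y)\rangle=\mathbf 1\{k=k'\}+\rho'y_ky_{k'}. \tag{4}$$

Define the unit vectors
$$u=\bigotimes_{i\in L_1}\psi_\ell(x^i)\otimes\bigotimes_{i\in L_2}\psi_{\ell-1}(x^i),\qquad v=\bigotimes_{i\in L_1}\psi_{\ell-1}(x^i)\otimes\bigotimes_{i\in L_2}\psi_\ell(x^i),$$
and $\xi=(u\otimes v,\ v\otimes u)/\sqrt2$. By (4), $\langle v,P_eu\rangle=\rho^{r/2}\prod_{i\notin J}x^i_{e_i}$. Also $\langle\xi,B_t\xi\rangle=\langle v,M_tu\rangle\langle v,P_{e_t}u\rangle$. Every $s\in G_t$ agrees with $t$ on $J$, so the coordinates in $J$ contribute a factor $1$ to $x(e_s)x(e_t)$. This proves (2).

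Next,
$$2\|B_t\xi\|^2=\|M_tu\|^2\,\|P_{e_t}^\top v\|^2+\|M_t^\top v\|^2\,\|P_{e_t}u\|^2 .$$
By (4), $\|P_{e_t}^\top v\|^2=(1+\rho')^{|L_1|}\rho^{|L_2|}\le2^K\rho^{|L_2|}$. The inner product in (4) can be written as $y_ky_{k'}(\mathbf 1\{k=k'\}+\rho')$. Therefore
$$
\begin{aligned}
\|M_tu\|^2&=\rho^{|L_1|}\sum_{s,s'\in G_t}g_sg_{s'}\,x(e_s)x(e_{s'})\prod_{i\in L_2}\big(\mathbf 1\{e_{s,i}=e_{s',i}\}+\rho'\big)\\
&=\rho^{|L_1|}\sum_{I\subseteq L_2}(\rho')^{|L_2|-|I|}q_I(G_t)\ \le\ \sum_{I\subseteq L_2}\rho^{\,r-|I|}q_I(G_t).
\end{aligned}
$$
This gives the term $b=2$ of (3). Exchanging $L_1$ and $L_2$ gives the term $b=1$. ∎

The next lemma closes the system: the variance for one recipe is controlled by the quantities $Q_{\alpha'}$ of other recipes.

**Lemma 4.** *The vector $\xi$ of Lemma 3 satisfies $\sum_t\|B_t\xi\|^2\le4^K\rho^r\tau_jDT$.*

*Proof.* Fix $b\in\{1,2\}$ and $I\subseteq L_b$, and let $n_h$ be the last entry of $\alpha$. A nonempty set $G_t$ consists of the first $n$ rounds of a group, for some $1\le n<n_h\le\tau_j$. Each pair formed by a group and a value of $n$ arises from at most one $t$.

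For such an $n$, let $\alpha'$ be the recipe obtained by replacing $n_h$ with $n$ and then, if $I\ne\emptyset$, appending $(J\cup I,\tau_{j+|I|})$. By the second part of Lemma 1, the appended step discards no round. So the groups of $\alpha'$ are exactly the classes, by values on $I$, of the first $n$ rounds of the groups of $\alpha$. Hence
$$\sum_{t:\,|G_t|=n}q_I(G_t)\le Q_{\alpha'}\le DT\kappa_{j+|I|}.$$
Summing over $n$ gives $\sum_tq_I(G_t)\le\tau_jDT\kappa_{j+|I|}$.

Since $|L_b|\ge(K-j-1)/2$ and $j\ge1$, we have $|L_b|+j\ge K/2$. Consequently
$$\rho^{|L_b|-|I|}\kappa_{j+|I|}=\max\big\{\rho^{|L_b|-|I|},\ \rho^{|L_b|+j-K/2}\big\}\le1 .$$
Now sum (3) over $t$, noting that there are at most $2^{K+1}$ pairs $(b,I)$. ∎

**Proof of Theorem 2.** Lemma 2 shows that $\Phi\ge0$. Assume $\Phi\le e^\Lambda$, and fix a recipe $\alpha$. Expanding the squares in $Q_\alpha$ and using (2),
$$Q_\alpha\le T+2\rho^{-r}\sum_tg_t\langle\xi,B_t\xi\rangle .$$
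By (1) and Lemma 4,
$$Q_\alpha\le T+C_K\lambda\Lambda\rho^{-r}+\eta\,4^K\tau_jDT .$$
By the choice of parameters,
$$\lambda\Lambda\rho^{-r}=T\rho^{\,j-K/2}\le T\kappa_j\qquad\text{and}\qquad\eta\,4^K\tau_j\le\kappa_j/2 .$$
Dividing by $T\kappa_j$ and maximizing over $\alpha$ gives $D\le C_K+D/2$. As $D$ is finite, it is bounded by a constant depending only on $K$.

The blocks partition the rounds, and the blocks of type $J$ are the groups of the recipe $(J,\tau_{|J|})$. The Cauchy–Schwarz inequality and the first part of Lemma 1 yield
$$\Big|\sum_tg_t\,x(e_t)\Big|\le\sum_{J\ne\emptyset}\sqrt{\frac{2H}{\kappa_{|J|}}\cdot DT\kappa_{|J|}}\le2^K\sqrt{2DTH}.$$
This holds for every $x\in\mathcal X$. ∎

**Proof of Theorem 1.** The choice of $p_t$ gives $\sum_a\max(w_{t,a},0)\,r_{t,a}=0$. Negative bets receive $g_{t,a}=1$, so $\sum_aw_{t,a}g_{t,a}\le0$ at every round. The $m$ wealths thus sum to at most $2m$. They are nonnegative, so each is at most $2m\le e^\Lambda$, and Theorem 2 applies to every copy.

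Since $\pi_a\ge0$ and $r_{t,a}\le g_{t,a}$,
$$\mathrm{Reg}_T(\pi)=\sum_a\sum_t\pi_a(e_t)\,r_{t,a}\le\sum_a\sum_t\pi_a(e_t)\,g_{t,a}\le C_K\sqrt{TH}\sum_a\|\pi_a\|_* .$$
The running time is that of $m$ monitors. ∎

**Proof of Theorem 3.** The actions are the triples $(j,i,b)\in[K]\times[n]\times\{\pm1\}$. Given a sample $(i_1,\dots,i_K,y)$, draw independent uniform signs $b_1,\dots,b_K$ and wake the actions $(j,i_j,b_j)$ for $j\in[K]$. The first $K-1$ have loss $1/2$. The last has loss
$$\tfrac12\big(1+(-1)^Ky\,b_1\cdots b_K\big).$$
Run the forecaster on these rounds, and let $Y$ be $T/2$ minus its total loss. Declare "planted" if $Y\ge c\,\varepsilon T/4$.

Under the null law, $Y$ is a sum of $T$ martingale differences, each of variance at most $1/4$. By Chebyshev's inequality, the test declares "planted" with probability at most $4/(c^2\varepsilon^2T)\le c/4$.

Under the planted law, call $(j,i,b)$ *true* if $b=s_i$. Rank true actions before false ones, and by increasing $j$ within each of the two classes. This ranking plays position $K$ exactly when that action is true and the other $K-1$ are false. This event has probability $2^{-K}$, and on it the loss is $(1-\zeta)/2$. So the expected total loss of the ranking is $T/2-2c\,\varepsilon T$, and the regret assumption gives $\mathbb EY\ge c\,\varepsilon T$.

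Write $Y=Y'+Y''$, where $Y'$ sums the conditional means of the increments of $Y$, given the secret, the past, the awake set and the forecaster's choice. Each conditional mean is at most $\varepsilon/2$, so $Y'\le\varepsilon T/2$. Together with $\mathbb EY'\ge c\,\varepsilon T$, this gives $\mathbb P(Y'\ge c\,\varepsilon T/2)\ge c$.

The remainder $Y''$ is again a sum of martingale differences of variance at most $1/4$, so $\mathbb P(|Y''|\ge c\,\varepsilon T/4)\le c/4$. The test thus declares "planted" with probability at least $3c/4$, and its advantage is at least $c/2$.

For local learning, present the items $i_1,\dots,i_K$ and give the labels $(a_1,\dots,a_K)\in\{\pm1\}^K$ the loss $\frac12(1-y\,a_1\cdots a_K)$. The labelling $s$ has expected total loss $T/2-\varepsilon T/2\le T/2-2c\,\varepsilon T$. The rest of the argument is unchanged. ∎
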